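# The worst case FDR of the Gavrilov–Benjamini–Sarkar step down test under martingale and reverse martingale dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benditkis and Janssen proved that the step down test with critical values $\beta_i=\frac{i\alpha}{n+1-i(1-\alpha)}$ controls the false discovery rate (FDR) for p-values which are both martingale dependent and positively regression dependent. We determine what remains without the second assumption. Under martingale dependence with respect to the natural filtration at the critical values, the worst case FDR for fixed $\alpha$ is $1-(4+o(1))\frac{(1-\alpha)^2}{\alpha\log n}$. If $\alpha\log n$ converges, the worst case FDR has an explicit limit, which no test dominating the linear step down test can lower. Under reverse martingale dependence the worst case over all $n$ is $\alpha\log(1/\alpha)+O(\alpha)$. For independent uniform true p-values satisfying both martingale conditions it is $\alpha\big(\log(1/\alpha)-\log\log(1/\alpha)+O(1)\big)$ as $\alpha\to0$. In all our lower bounds the false p-values depend on the true ones, as these models permit.

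## 1. Introduction

The linear step up test of Benjamini and Hochberg [2] controls the FDR under positive regression dependence (PRDS). Under arbitrary dependence it does so after division of the level by $\sum_{i\le n}1/i$, see Benjamini and Yekutieli [3]. Gavrilov et al. [6] showed that under independence the step down test with critical values

$$\beta_i=\frac{i\alpha}{n+1-i(1-\alpha)},\qquad i\le n, \tag{1.1}$$

has FDR at most $\alpha$.

Benditkis and Janssen [1] studied this test under martingale dependence. This condition alone bounds the expected number of false rejections by $\frac{\alpha}{1-\alpha}(n_1+1)$, where $n_1$ is the number of false hypotheses ([1], Theorem 8). Their FDR bounds need more. They obtain $\alpha$ by adding PRDS (Theorem 11), and $\frac{\alpha}{1-\alpha}$ if the martingale property holds conditionally on all false p-values (Theorem 14). For step up tests they use the reverse martingale model of Heesen and Janssen [8].

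We answer two questions about the limits of these results.

* How much FDR control does martingale dependence give by itself? We prove a finite sample bound and attain it asymptotically. A correction of order $\log n$ turns out to be necessary, and we find its sharp constant. The lower bound holds for every test that dominates the linear step down test.
* Can reverse martingale dependence replace PRDS, as it does for the linear step up test? It cannot, even for independent true p-values. It does give a bound free of $n$, which is sharp up to $O(\alpha)$.

The closest earlier lower bounds do not impose a martingale condition. Guo and Rao [7] showed that the logarithmic correction of the step up test is sharp under arbitrary dependence. As in such examples, we tune the false p-values to the true ones, but we must do so without looking ahead.

Su [9] proved the bound $\alpha+\alpha\log(1/\alpha)$ for the linear step up test when the true p-values satisfy the Simes inequality, and showed that it is sharp to first order. Our upper bound in the reverse martingale model adapts his argument to the nonlinear values (1.1). His extremal examples cannot be reverse martingale models, because in those the linear step up test keeps its level [8].

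Section 2 contains the results for martingale models and Section 3 those for reverse martingale models. The proofs are given in Section 4. The extremal models are constructed in the Appendix.

**Basics.** Let $p_1,\dots,p_n$ be p-values. The indices split into the sets $I_0$ and $I_1$ of true and false hypotheses, of sizes $n_0\ge1$ and $n_1$. We speak of true and false p-values accordingly. Put

$$V(t)=\sum_{i\in I_0}\mathbb I(p_i\le t),\qquad S(t)=\sum_{i\in I_1}\mathbb I(p_i\le t),\qquad M(t)=\frac{V(t)-n_0t}{1-t}.$$

We write $V_j,S_j,M_j$ for the values at $t=\beta_j$, where $\beta_0=0$. Throughout,

$$0<\alpha<1,\qquad \gamma=\frac{\alpha}{1-\alpha},\qquad \ell=\log(1/\alpha).$$

The step down (SD) test based on (1.1) rejects the hypotheses with the

$$R=\max\{0\le i\le n:\ V_j+S_j\ge j\text{ for all }j\le i\}$$

smallest p-values. It makes $V=V_R$ false and $S=S_R$ correct rejections. If $R<n$, then also $V=V_{R+1}$ and $S=S_{R+1}$. Unless another test is named, $\mathrm{FDR}=\mathbb E[V/R]$, with $0/0=0$, refers to this test.

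For a time domain $T$, let $\mathcal F_t$ and $\mathcal G_t$ be generated by the indicators $\mathbb I(p_i\le s)$, $i\le n$, $s\in T$, with $s\le t$ and $s\ge t$, respectively.

**Definition 1.** The following two conditions are those of [1].

* **(D1)** $M$ is an $(\mathcal F_t)$-super-martingale on $T=\{0,\beta_1,\dots,\beta_n\}$ with $M(0)=0$.
* **(R)** $V(t)/t$ is a reverse $(\mathcal G_t)$-super-martingale on $T=\{\beta_1,\dots,\beta_n,1\}$.

In an *exact martingale model*, each process $(\mathbb I(p_i\le t)-t)/(1-t)$, $i\in I_0$, is a martingale on $T=[0,1)$ starting at $0$. In an *exact reverse martingale model*, each $\mathbb I(p_i\le t)/t$, $i\in I_0$, is a reverse martingale on $T=(0,1]$.

Exact models have uniform true p-values. They satisfy (D1), respectively (R), for every $\alpha$.

## 2. Results under martingale dependence

Two hypotheses suffice to see that (D1) does not give FDR control.

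**Example 2.** Let $n=2$, and let the true p-value $p_1$ be uniform. Let the false p-value be $\beta_1$ if $p_1>\beta_1$, and $1$ otherwise. It adds nothing to the filtration of $p_1$, so this is an exact martingale model. We get $\mathrm{FDR}=\beta_1+\frac12(\beta_2-\beta_1)$, which is $26/451>0.057$ for $\alpha=0.05$.

### 2.1. The worst case FDR

The worst case is described by the inverse $W:[0,\infty)\to[0,1)$ of the function

$$\Psi(w)=\int_0^w\frac{du}{(1-\sqrt u)^2}=2\left(\frac{\sqrt w}{1-\sqrt w}+\log(1-\sqrt w)\right).$$

Let $F_n(\alpha)$ be the supremum of the FDR over all $I_0$ and all distributions satisfying (D1). Let $F_n^*(\alpha)$ be the supremum over exact martingale models.

**Theorem 3.**

(a) Under (D1) we have, for every $n$ and with $x=\gamma(2+\log n)$,

$$\mathrm{FDR}\le\alpha+(1-\alpha)W(x)+2\alpha\big(1-\sqrt{W(x)}\big)^2.$$

(b) Let $n\to\infty$, where $\alpha$ may depend on $n$ but stays bounded away from $1$. Then

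$$1-F_n(\alpha)\sim(1-\alpha)\big(1-W(\gamma\log n)\big),\qquad 1-F_n^*(\alpha)\sim e^{-\alpha}\big(1-W(\gamma\log n)\big).$$

(c) In particular, for fixed $\alpha$,

$$F_n(\alpha)=1-(4+o(1))\frac{(1-\alpha)^2}{\alpha\log n}.$$

If $\alpha\log n\to c\in[0,\infty)$, then $F_n(\alpha)$ and $F_n^*(\alpha)$ tend to $W(c)$.

Thus no bound below $1$ that is free of $n$ survives if PRDS is deleted from Theorem 11 of [1]. The same is true if the enlarged filtration in their Theorem 14 is replaced by the natural one. The deterioration is slow: for $\alpha=0.05$ and $n=10^6$, part (a) gives $\mathrm{FDR}\le0.36$.

### 2.2. A lower bound for general tests

Consider an arbitrary, possibly randomized, multiple test based on the p-values. Call it *$\alpha$-dominating* if it always rejects every hypothesis rejected by the SD test with the linear critical values

$$t_i=\frac{i\alpha}{n+1}.$$

Examples are the Benjamini–Hochberg test and the step down and step up tests based on (1.1). Additional rejections might dilute the false ones, but asymptotically this does not help.

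**Theorem 4.** Let $\alpha$ be as in Theorem 3(b), and let $\phi_n$ be $\alpha$-dominating tests of $n$ hypotheses. There are exact martingale models for which

$$1-\mathrm{FDR}(\phi_n)\le(1+o(1))\,e^{-\alpha}\big(1-W(\gamma\log n)\big).$$

Hence, over exact martingale models, the SD test based on (1.1) is asymptotically minimax among $\alpha$-dominating tests. Theorems 3 and 4 give the sharp correction at once.

**Corollary 5.** Fix $q\in(0,1)$ and $c>0$, and let $\alpha=c/\log n$. For all large $n$ the following holds.

(a) If $c<\Psi(q)$, the SD test based on (1.1) has $\mathrm{FDR}\le q$ under (D1).

(b) If $c>\Psi(q)$, no $\alpha$-dominating test has $\mathrm{FDR}\le q$ in all exact martingale models.

The correction of [3] allows $c=q$ without any dependence assumption. Among dominating tests, the martingale assumption therefore raises the permissible level by at most the asymptotic factor $\Psi(q)/q$. This factor is about $1.40$ for $q=0.05$ and tends to $1$ as $q\to0$.

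## 3. Results under reverse martingale dependence

In an exact reverse martingale model the Benjamini–Hochberg test has FDR equal to $\alpha n_0/n$, see [8]. The SD threshold is not a reverse stopping time, and this costs a factor $\ell=\log(1/\alpha)$.

**Theorem 6.**

(a) Under (R) we have $\mathrm{FDR}\le\alpha(\ell+6)$ for every $n$.

(b) For every $\alpha$ and all sufficiently large $n$ there is an exact reverse martingale model with independent true p-values and $\mathrm{FDR}\ge\alpha(\ell-4)$.

We next impose both martingale conditions. Let $G(\alpha)$ be the supremum of the FDR over all $n$ and all models with independent uniform true p-values that satisfy (D1) and (R). The false p-values need not be independent of the true ones.

**Theorem 7.** As $\alpha\to0$,

$$G(\alpha)=\alpha\big(\ell-\log\ell+O(1)\big).$$

Moreover, $G(0.05)>0.063$. Both lower bounds hold within the models that are exact in both time directions.

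**Remark 8.** (a) In the last models the bound of [1] for the expected number of false rejections holds, and the Benjamini–Hochberg test has FDR $\alpha n_0/n$. The SD test nevertheless exceeds its level, so these models are not PRDS, by Theorem 11 of [1].

(b) If the true p-values may be dependent, Theorems 6 and 7 show that the worst case under (D1) and (R) is $(1+o(1))\alpha\ell$ as $\alpha\to0$. We do not determine its second order term.

## 4. Proofs and auxiliary results

**Lemma 9.**

(a) $W$ is increasing and concave, $W'=(1-\sqrt W)^2$, and $W(2\gamma)\ge\alpha^2$.

(b) We have $xW'(x)\le1-W(x)$. The function $x(1-W(x))$ is non-decreasing and tends to $4$.

(c) For $v\ge0$, $s>0$ and $0\le y\le1$,

$$\frac{v}{v+s}\le y^2+(1-y)^2\,\frac vs.$$

*Proof.* Part (a) follows from the definition of $\Psi$ and from $\Psi(y^2)\le 2y/(1-y)$.

For $y=\sqrt{W(x)}$ the same inequality gives $x(1-y)\le2y\le1+y$. Multiplying by $1-y$ yields $xW'\le1-W$, and hence the monotonicity in (b). The limit follows from $x(1-y)\to2$.

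For (c), put $z=v/s$ and note that

$$(1+z)\big(y^2+(1-y)^2z\big)-z=\big(y-(1-y)z\big)^2.\qquad\square$$

**Proof of Theorem 3(a).** We majorize $V/R$ by a super-martingale, in the manner of gambling theory [4]. Its clock is the number of false p-values needed to keep the test running.

For $1\le s\le n$ put

$$w(s)=W\big(\gamma(2+\log(n/s))\big),\qquad y(s)=\sqrt{w(s)},\qquad \lambda(s)=\frac{(1-y(s))^2}{s}.$$

By Lemma 9(a), $w'=-\gamma\lambda$ and $y\ge\alpha$. Therefore

$$(\log\lambda)'(s)=\frac1s\left(\frac{\gamma(1-y(s))}{y(s)}-1\right)\le0.$$

So $\lambda$ is non-increasing, and

$$w(s)-w(s-1)+\gamma\lambda(s)\le0,\qquad 2\le s\le n. \tag{4.1}$$

The index $\sigma=\min(R+1,n)$ is a stopping time for $(\mathcal F_{\beta_i})$. For $1\le i\le n$ define

$$D_i=\max\Big(1,\max_{0\le j<i}(j-V_j)\Big),\qquad Z_i=\frac{M_i}{1-\alpha}+\gamma(D_i+1),\qquad X_i=w(D_i)+\lambda(D_i)Z_i.$$

The sequence $D_i$ is predictable, with increments $0$ or $1$.

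Let $i\le\sigma$. Then $V_i+S_i\ge i-1$, so $n_0-V_i\le n+1-i$. Also $i\le D_i+V_i+1$. Since $\beta_i/(1-\beta_i)=\alpha i/(n+1-i)$, we obtain

$$M_i=V_i-\frac{\alpha i\,(n_0-V_i)}{n+1-i}\ge V_i-\alpha i\ge(1-\alpha)V_i-\alpha(D_i+1).$$

Thus $Z_i\ge V_i\ge0$ for $i\le\sigma$. This is a predictable version of the inequality behind Theorem 8 of [1].

For $2\le i\le\sigma$ we have

$$\begin{aligned}X_i-X_{i-1}={}&\big[w(D_i)-w(D_{i-1})+\gamma\lambda(D_i)(D_i-D_{i-1})\big]\\&+\big[\lambda(D_i)-\lambda(D_{i-1})\big]Z_{i-1}+\frac{\lambda(D_i)}{1-\alpha}(M_i-M_{i-1}).\end{aligned}$$

The first term is non-positive by (4.1), and so is the second. The third has a non-negative predictable coefficient. Hence $X_{\min(i,\sigma)}$ is a super-martingale.

Consider the event $\{V_1=0\}$. If $R\ge1$ on this event, then $S\ge1$, and $j-V_j\le S_j\le S$ for $j<\sigma$. Thus $D_\sigma\le S$, and Lemma 9(c) gives

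$$\frac VR\le\frac{V_\sigma}{V_\sigma+D_\sigma}\le w(D_\sigma)+\lambda(D_\sigma)V_\sigma\le X_\sigma.$$

The bound $V/R\le X_\sigma$ also holds if $R=0$.

On $\{V_1=0\}$ we have $M_1\le0$, so $X_1\le W(x)+2\gamma W'(x)$. Optional stopping yields

$$1-\mathrm{FDR}\ge P(V_1=0)\,\big(1-W(x)-2\gamma W'(x)\big). \tag{4.2}$$

Put $\theta=\log n/(2+\log n)$. Two applications of Lemma 9(b) give

$$1-W(x)-2\gamma W'(x)\ge\theta\big(1-W(x)\big)\ge\theta^2\big(1-W(\gamma\log n)\big)\ge0. \tag{4.3}$$

Finally, $P(V_1=0)\ge1-n_0\beta_1\ge1-\alpha$. Inserting this in (4.2) proves (a). $\square$

**Proof of Theorem 4.** Fix $0<\varepsilon<1/4$. We use Example 10 of the Appendix with $m=\lfloor n^{1-\varepsilon}\rfloor$. In that model one false p-value is placed at each of $t_1,t_2,\dots$ until, at a random step $\nu$, a block of at least $k_\nu$ true p-values arrives.

*Step 1: the block sizes.* Let $m_0=\lceil n^\varepsilon\rceil$. For $m_0\le i\le m$ put

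$$x_i=\Psi(\varepsilon)+(1-\varepsilon)\gamma\sum_{j=i+1}^m\frac1j,\qquad y_i=\sqrt{W(x_i)}.$$

Choose $k_1=1$, $k_i=n_0$ for $2\le i\le m_0$, and

$$k_i=\left\lceil\frac{(1-\alpha)\,i\,y_i}{1-y_i}\right\rceil,\qquad m_0<i\le m.$$

This choice aims at the case of equality in Lemma 9(c).

We have $y_i\ge\sqrt\varepsilon$, and Lemma 9(b) gives $1/(1-y_i)=O(\log n)$. Hence $k_i\to\infty$ and $k_i=o(n)$. These statements and the estimates below are uniform in $m_0<i\le m$.

At step $i$ there are $(1+o(1))n/k_i$ blocks, each hit independently with probability $(1+o(1))\alpha/n$. For large $n$, therefore,

$$\rho_i:=P(\nu=i\mid\nu\ge i)=(1+o(1))\frac{\alpha}{k_i}\ge\frac{(1-\varepsilon)\gamma(1-y_i)}{i\,y_i}. \tag{4.4}$$

*Step 2: reduction to the linear test.* Let $R_0$ be the number of rejections of the SD test with critical values $t_i$. Put $Y=(\nu-1)/R_0$ if $\nu<\infty$, and $Y=1$ otherwise.

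Choose $I_1$ uniformly among the subsets of size $m$. On $\{\nu=i\}$ let $\Lambda$ be the set of indices assigned during the steps. The linear test rejects all of $\Lambda$, and so does $\phi_n$.

Condition on $\nu=i$, $\Lambda$, $I_1\cap\Lambda$, all p-values and the randomization of $\phi_n$. The construction treats all labels alike, and the p-values outside $\Lambda$ are drawn without regard to $I_1$. So $I_1\setminus\Lambda$ is a uniformly distributed subset of the complement of $\Lambda$, of size $m-i+1$.

If $\phi_n$ makes $r$ rejections outside $\Lambda$, its conditional expected proportion of correct rejections is at most

$$\frac{i-1}{|\Lambda|+r}+\frac{r}{|\Lambda|+r}\cdot\frac{m}{n-|\Lambda|}\le\frac{i-1}{R_0}+\frac mn.$$

We average over $I_1$ and note that the law of $Y$ does not depend on $I_1$. For at least one fixed $I_1$ we obtain

$$1-\mathrm{FDR}(\phi_n)\le\mathbb E[Y]+n^{-\varepsilon}. \tag{4.5}$$

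*Step 3: the rejections after a hit.* We claim that, for large $n$,

$$\mathbb E[Y\mid\nu=i]\le\frac{1-y_i}{1-\varepsilon},\qquad m_0<i\le m. \tag{4.6}$$

Condition on $\nu=i$ and on the number $H\ge k_i$ of true p-values assigned at that step. Put $K=\lfloor(1-\varepsilon/2)k_i/(1-\alpha)\rfloor$. We first show that $R_0\ge i-1+K$ with probability $1-o(1)$. This is certain if $H\ge K$.

If $H<K$, there remain $N=(1-o(1))n$ independent uniform p-values on $(t_i,1)$. For $0\le j\le K$ let $A_j$ count those in $(t_i,t_{i+j}]$, and put $\pi_j=(t_{i+j}-t_i)/(1-t_i)$. Then $N\pi_j=\alpha j+o(k_i)$.

The sequence $(A_j-N\pi_j)/(1-\pi_j)$ is a centered martingale with variance $N\pi_j/(1-\pi_j)=O(k_i)$. By Doob's inequality, with probability $1-o(1)$,

$$A_j\ge\alpha j-\varepsilon k_i/2+1\quad\text{for all }j\le K.$$

On this event, for all $j\le K$, the number of p-values not exceeding $t_{i+j}$ is

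$$i-1+H+A_j\ge i+(1-\varepsilon/2)k_i+\alpha j\ge i+j.$$

This proves the assertion on $R_0$.

For large $n$ we have $i-1+K\ge(1-\varepsilon/2)\,i/(1-y_i)$. On the exceptional event we still have $R_0\ge i-1+k_i\ge(1-\alpha)(i-1)/(1-y_i)$. Hence

$$\mathbb E[Y\mid\nu=i]\le(1-y_i)\big((1-\varepsilon/2)^{-1}+o(1)\big),$$

which implies (4.6).

*Step 4: backward induction.* Let $E_i=(1-\varepsilon)\,\mathbb E[Y\mid\nu>i]$. We show that $E_i\le1-W(x_i)$ for $m_0\le i\le m$. For $i=m$ both sides equal $1-\varepsilon$.

If the bound holds at some $i>m_0$, then (4.6), (4.4) and the concavity of $W$ give

$$\begin{aligned}E_{i-1}&\le\rho_i(1-y_i)+(1-\rho_i)(1-y_i^2)=1-y_i^2-\rho_iy_i(1-y_i)\\&\le1-W(x_i)-W'(x_i)(x_{i-1}-x_i)\le1-W(x_{i-1}).\end{aligned}$$

For large $n$ we have $x_{m_0}\ge(1-3\varepsilon)\gamma\log n$. Moreover, $Y=0$ if $\nu=1$, and $Y\le m_0/n_0$ if $2\le\nu\le m_0$. With (4.5) and Lemma 9(b) we arrive at

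$$1-\mathrm{FDR}(\phi_n)\le P(\nu>1)\,\frac{1-W(\gamma\log n)}{(1-\varepsilon)(1-3\varepsilon)}+\frac{m_0}{n_0}+n^{-\varepsilon}. \tag{4.7}$$

The last two terms are negligible, since $1/(1-W(\gamma\log n))=O(\log n)$. Also $P(\nu>1)=(1-t_1)^{n_0}\sim e^{-\alpha}$. As $\varepsilon$ is arbitrary, the theorem follows. $\square$

**Proof of Theorem 3(b) and (c).** The lower bound for $1-F_n$ follows from (4.2), (4.3) and $P(V_1=0)\ge1-\alpha$.

For the upper bound use the variant in Example 10. It satisfies (D1), because $\beta_1\ge t_1$. The proof of (4.7) is unchanged, and now $P(\nu>1)=1-n_0t_1\sim1-\alpha$.

The upper bound for $1-F_n^*$ is contained in Theorem 4. In an exact martingale model we have, for $s<t<1$,

$$P(V(t)=0)\ge P(V(s)=0)\Big(1-n_0\frac{t-s}{1-s}\Big).$$

Refining partitions of $[0,\beta_1]$ gives

$$P(V_1=0)\ge(1-\beta_1)^{n_0}\ge(1+\alpha/n)^{-n}\ge e^{-\alpha}.$$

Together with (4.2) and (4.3) this completes (b). Part (c) follows from Lemma 9(b) and the continuity of $W$. $\square$

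**Proof of Theorem 6.** (a) Put

$$\zeta=\frac{n_0}{n},\qquad \xi=\alpha\max_{1\le j\le n}\frac{V_j}{n_0\beta_j},\qquad \eta=\frac{\alpha V}{n_0\beta_R}\le\xi,$$

with $\eta=0$ if $R=0$. The maximal inequality for non-negative super-martingales gives $P(\xi>z)\le\alpha/z$.

Let $g(z)=4z^2/\zeta$ for $z\le\zeta/4$, and $g(z)=\zeta$ otherwise. We show that

$$\frac VR\le\eta+g(\xi),\qquad \mathbb E[g(\xi)]\le5\alpha. \tag{4.8}$$

We may assume $R\ge1$. By (1.1),

$$\frac VR=\frac{n_0\eta+(1-\alpha)V}{n+1}=\frac{n_0\eta}{n+1-(1-\alpha)R}. \tag{4.9}$$

The middle expression is at most $\eta+\zeta$. This settles the case $\xi>\zeta/4$.

Now let $\xi\le\zeta/4$ and $r=\max(R-n_1,0)$. For $1\le j\le r$ we have $j\le V_{n_1+j}\le\xi n_0n/(n_0+1-j)$. Thus

$$j(n_0+1-j)\le\xi n_0n\le n_0^2/4.$$

This fails for $j=\lceil n_0/2\rceil$, so $r\le n_0/2$. Taking $j=r$ when $r\ge1$ then shows $r\le2\xi n$. The last expression in (4.9) gives

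$$\frac VR\le\frac{\eta}{1-r/n_0}\le\eta\Big(1+\frac{2r}{n_0}\Big)\le\eta+\frac{4\xi^2}{\zeta}.$$

For the expectation in (4.8) we compute

$$\mathbb E[g(\xi)]=\int_0^{\zeta/4}\frac{8z}{\zeta}P(\xi>z)\,dz+\frac{3\zeta}{4}P(\xi>\zeta/4)\le2\alpha+3\alpha.$$

As in [9], integration of the tail bound yields $\mathbb E[\min(1,\xi)]\le\alpha(1+\ell)$. Since $V/R\le\min(1,\xi)+g(\xi)$, part (a) follows.

(b) Take Example 11 with fixed $m$, and recall that $\nu=\min\{j:V_j\ge1\}$ there. For fixed $1\le j\le k$ and $n\to\infty$,

$$P(\nu=j,\,V_k=1)=n_0(\beta_j-\beta_{j-1})(1-\beta_k)^{n_0-1}\to\alpha e^{-\alpha k}. \tag{4.10}$$

Let $h\ge2$ be an integer with $h^2\le m$. Suppose that $(h-1)^2<\nu-1\le h^2-2$ and $V_{h^2}=1$. Then $S_j=j$ for $j<\nu$, so $R\ge\nu$ and $V\ge1$. Also $V_{h^2}+S_{h^2}=h^2-1$, so $R<h^2$.

There are $2h-3$ such values of $\nu$. Letting first $n$ and then $m$ tend to infinity, the lower limit of $\mathrm{FDR}/\alpha$ is at least

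$$\sum_{h\ge2}\frac{2h-3}{h^2}e^{-\alpha h^2}\ge\int_{4\alpha}^\infty\frac{e^{-z}}{z}\,dz-3\Big(\frac{\pi^2}{6}-1\Big)>\ell-4.$$

Here we used the standard bound $\int_a^\infty e^{-z}z^{-1}dz\ge-\log a-0.58$. $\square$

**Proof of Theorem 7.** *Lower bound.* Take Example 12 with fixed $m$ and $L$. For $1\le h\le L-2$ consider the event

$$\Phi_0\equiv1-h\pmod L,\qquad \nu+h\le m,\qquad V_{\nu+h}=1.$$

On this event $d(\Phi_0)=0$. So $S_j=j$ for $j<\nu$, which gives $R\ge\nu$ and $V\ge1$. Further, $\Phi_{\nu+h}\equiv2$, so $V_{\nu+h}+S_{\nu+h}=\nu+h-1$. Hence $V/R\ge1/(\nu+h-1)$.

Apply (4.10) and then let $m\to\infty$. This gives

$$G(\alpha)\ge\frac\alpha L\sum_{h=1}^{L-2}\ \sum_{k\ge h+1}\frac{e^{-\alpha k}}{k-1}. \tag{4.11}$$

Each inner sum is at least

$$\sum_{k\ge L}\frac{e^{-\alpha k}}k\ge-\log(1-e^{-\alpha})-1-\log L\ge\ell-1-\log L.$$

The choice $L=\lceil\ell\rceil$ proves the asymptotic lower bound.

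For $L=5$ the right side of (4.11) equals

$$\frac{\alpha e^{-\alpha}}5\Big(-3\log(1-e^{-\alpha})-2e^{-\alpha}-\tfrac12e^{-2\alpha}\Big),$$

which exceeds $0.063$ at $\alpha=0.05$.

*Upper bound.* Assume $\ell\ge16$, and let $U_{(1)}\le\dots\le U_{(n_0)}$ be the ordered true p-values.

We first show that the event $\{V\ge2\}$ contributes $O(\alpha)$. For linear critical values this phenomenon is known from Dwork et al. [5]. For $z\ge2e$ a union bound gives

$$P\Big(\max_{k\ge2}\frac{k}{n_0U_{(k)}}>z\Big)\le\sum_{k\ge2}\frac{(k/z)^k}{k!}\le\sum_{k\ge2}\Big(\frac ez\Big)^k\le\frac{2e^2}{z^2}.$$

So the maximum has mean at most $3e$. On $\{V\ge2\}$ it is at least $\eta/\alpha$, because $U_{(V)}\le\beta_R$. By (4.8), this event contributes at most $(3e+5)\alpha$ to the FDR.

The event $\{V=1,\,R>1/\alpha\}$ contributes at most $\alpha$. On $\{V=1\}$ we have $U_{(1)}\le\beta_{n_1+1}\le\alpha n/n_0$, so $P(V=1)\le\alpha n$. Hence $\{V=1,\,R\ge n/2\}$ contributes at most $2\alpha$.

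It remains to bound $\sum_{r=1}^Jq_r/r$. Here $q_r=P(V=1,R=r)$, and $J$ is the largest integer with $J\le1/\alpha$ and $J<n/2$. For $j\le(n+1)/2$, condition (D1) gives

$$\mathbb E[V_j-V_{j-1}\mid\mathcal F_{\beta_{j-1}}]\le n_0\frac{\beta_j-\beta_{j-1}}{1-\beta_{j-1}}\le\frac{\alpha(n+1)^2}{(n+1-j)^2}\le\alpha\Big(1+\frac{6j}{n+1}\Big)\le4\alpha. \tag{4.12}$$

The next step uses both time directions. For $1\le r\le J$, the event $C=\{V_{r+1}=1,\,S_{r+1}=r-1\}$ belongs to $\mathcal G_{\beta_{r+1}}$ and contains $\{V=1,R=r\}$. By (R) and $\beta_r/\beta_{r+1}\le r/(r+1)$,

$$P(C,\,V_r=0)\ge\frac{P(C)}{r+1}\ge\frac{q_r}{2r}.$$

On $C\cap\{V_r=0\}$ we have $R<r$ and $V_{r+1}-V_r=1$. Since $\{R<r\}\in\mathcal F_{\beta_r}$, inequality (4.12) yields

$$q_r/r\le8\alpha\,P(R<r). \tag{4.13}$$

So an early false rejection that ends the test forces a probability of stopping even earlier. That probability is then unavailable for later false rejections.

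To quantify this, put $u=\lfloor\ell/16\rfloor$ and $\delta=P(R<u)$. By (4.13), the terms with $r\le u$ sum to at most $8\alpha u\delta$.

Let $\nu=\min\{j:V_j\ge1\}$, so that $\nu\le R$ on $\{V=1\}$. For $j>u$ we have $\{R\ge u\}\in\mathcal F_{\beta_{j-1}}$. By (4.12), the terms with $u<r\le J$ therefore sum to at most

$$\sum_{j=1}^J\frac{P(\nu=j,\,R\ge u)}{\max(j,u)}\le4\alpha+\alpha(1-\delta)(\ell-\log u)+3\alpha.$$

Since $8u\le\ell/2\le\ell-\log u$, the two parts add up to at most $\alpha(\ell-\log u+7)$. This is $\alpha(\ell-\log\ell+O(1))$. $\square$

## Appendix. The extremal models

The first model combines the block models and the switching device of [1, 8]. Its block size changes with time.

**Example 10** (Changing blocks). Let $n_1=m<n$, $t_i=i\alpha/(n+1)$ and $k_1,\dots,k_m\in\{1,\dots,n_0\}$. For $i=1,\dots,m$ perform the following step until a hit occurs.

1. Allocate $I_0$ uniformly at random to $\lfloor n_0/k_i\rfloor$ blocks with prescribed sizes, all at least $k_i$.
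2. Draw an independent uniform variable on $(t_{i-1},1)$ for each block. If it is smaller than $t_i$, the block is *hit*, and all its members receive that p-value. Otherwise the draw is discarded.
3. If no block is hit, give the p-value $t_i$ to a uniformly chosen unused index in $I_1$.

Let $\nu$ be the step with a hit, and $\nu=\infty$ if there is none. All remaining p-values, true and false, are then drawn independently and uniformly from $(t_{\min(\nu,m)},1)$.

To check the martingale property, enlarge $\mathcal F_s$ by the allocations of the steps begun by time $s$. Let $l\in I_0$, and let $s<t$ lie in one interval $[t_{i-1},t_i]$, $i\le m$, or in $[t_m,1)$. On $\{p_l>s\}$, the conditional probability of $p_l>t$ is $(1-t)/(1-s)$ by construction. Iteration extends this to all $s<t<1$. By the tower property we have an exact martingale model.

*Variant.* Change the first step as follows. With probability $n_0t_1$, a single uniformly chosen true index is hit and receives a uniform p-value on $(0,t_1)$. Otherwise there is no hit, and item 3 applies. Each true p-value is still below $t_1$ with probability $t_1$. Hence the martingale property holds on $\{0\}\cup[t_1,1)$.

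In the next two examples $n_1=m<n$, the true p-values are independent and uniform, and $\nu=\min\{j:V_j\ge1\}$, with $\min\emptyset=\infty$. We prescribe integers $0\le S_1\le\dots\le S_m\le m$. The $k$th false p-value is the smallest $\beta_j$, $j\le m$, with $S_j\ge k$, and it is $1$ if there is none. Let $\mathcal F^0_t$ and $\mathcal G^0_t$ denote the continuous time filtrations of the true p-values alone.

**Example 11** (Pauses at the squares). Put $B_{h^2-1}=B_{h^2}=h^2-2$ for all integers $h\ge2$, and $B_j=j$ for all other $j\ge0$. With $\nu'=\min(\nu-1,m)$ let

$$S_j=\min\big(j,\,B_{\max(j,\nu')}\big),\qquad j\le m.$$

This sequence is non-decreasing, and $S_j=B_j$ for $j\ge\nu'$.

On $\{V(t)\ge1\}$, the path of $S$ on $[t,1]$ is therefore deterministic, so $\mathcal G_t$ and $\mathcal G^0_t$ have the same trace on that event. On $\{V(t)=0\}$, all true indicators vanish on $[0,t]$. Hence this is an exact reverse martingale model.

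**Example 12** (A hidden phase). Let $L\ge3$, and let $\Phi_0$ be uniform on $\mathbb Z/L\mathbb Z$ and independent of the true p-values. Define $d(1)=1$, $d(2)=2$, and $d=0$ on the other residues. For $j\le m$ put

$$\Phi_j=\Phi_0+\sum_{l=1}^j\mathbb I(V_l\ge1)\pmod L,\qquad S_j=\max\big(0,\,j-d(\Phi_j)\big).$$

The sequence $S_j$ is non-decreasing, because $d(\Phi_j)$ increases by at most one per step.

We have $\mathcal F_t\subset\sigma(\Phi_0)\vee\mathcal F^0_t$, so this is an exact martingale model.

For the reverse direction fix $t$, and let $j\in\{0,\dots,m\}$ be the largest index with $\beta_j\le t$. The later phases are functions of $\Phi_j$ and of the $V_l$ with $\beta_l>t$. Thus $\mathcal G_t\subset\sigma(\Phi_j)\vee\mathcal G^0_t$.

Given all true p-values, $\Phi_j$ is a shift of $\Phi_0$ and is still uniform. It is therefore independent of them. For $i\in I_0$ and $0<s<t$ it follows that

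$$\mathbb E\left[\frac{\mathbb I(p_i\le s)}{s}\,\Big|\,\sigma(\Phi_j)\vee\mathcal G^0_t\right]=\frac{\mathbb I(p_i\le t)}{t}.$$

By the tower property the model is also an exact reverse martingale model.
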